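# The Price of Gaussian and Composed Priors in PAC-Bayes Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes prior may depend on the training sample, provided it does so stably. For an $\epsilon$-differentially private prior, $n$ examples and confidence $1-\delta$, the price is of order $\nu+\log(1/\delta)$, where $\nu=n\epsilon^2$. This does not cover Gaussian priors centred at trained weights. Nor does it cover priors composed from many private steps whose squared parameters sum to $\epsilon^2$. For these, the standard bounds charge the product $\nu\log(1/\delta)$.

We determine the true price, which depends on the number $r$ of adaptive rounds used to build the prior. It is of order
$$\nu+\nu^{1-2^{-r}}\log(1/\delta).$$
We prove this as a PAC-Bayes inequality and as a max-information bound, and we give a matching lower bound on the generalization gap itself. For Gaussian rounds all constants are absolute. In particular, a Gaussian prior centred at a stable learner costs $\nu+\sqrt\nu\log(1/\delta)$, and the full product becomes necessary after $\log\log\nu$ rounds.

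## 1 Introduction

A learner receives a sample $S=(Z_1,\dots,Z_n)\in\mathcal S=\mathcal Z^n$ of independent examples, with joint law $P$. It returns a distribution $Q_S$ over a hypothesis space $\mathcal H$, so $Q$ is a stochastic kernel. Whenever a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ is involved, we take the examples to be identically distributed. We write $L$ and $\hat L_S$ for the population and empirical losses, and $Q_S[\cdot]$ for an average under $Q_S$.

For a data-free prior $Q^0$, the PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004) states that with probability at least $1-\delta$,
$$n\,\mathrm{kl}(Q_S[\hat L_S]\,\|\,Q_S[L])\le \mathrm{KL}(Q_S\|Q^0)+\log(2\sqrt n/\delta),$$
where $\mathrm{kl}$ is the divergence between Bernoulli laws.

Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor (2020) let the prior be a kernel too, and asked what this costs. Call two samples *neighbours* if they differ in one entry. A kernel is *d-stable*, or $\mathrm{DP}(\epsilon)$, if it has densities with $q(y|s)\le e^\epsilon q(y|s')$ for all $y$ and all neighbours $s,s'$. For such priors, building on Dziugaite and Roy (2018), they give a bound of the form
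$$n\,\mathrm{kl}(Q_S[\hat L_S]\,\|\,Q_S[L])\lesssim \mathrm{KL}(Q_S\|Q^0_S)+n\epsilon^2+\log(n/\delta).\tag{1}$$
Here and below, $\lesssim$ hides only absolute constants.

Two important kinds of prior are left out. A Gaussian centred at trained weights is not $\mathrm{DP}(\epsilon)$ for any finite $\epsilon$. A prior assembled from $\mathrm{DP}(\eta_l)$ steps is covered only with $\epsilon=\sum_l\eta_l$, although the natural parameter is the much smaller $(\sum_l\eta_l^2)^{1/2}$.

For both kinds, the cost in expectation is known to be $O(n\epsilon^2)$ with the natural parameter. The standard high-probability arguments multiply this by $\log(1/\delta)$ (see Section 4). The difference matters even at moderate confidence, because choosing among $N$ priors replaces $\log(1/\delta)$ by $\log(N/\delta)$.

**Priors built in rounds.** A *round* with parameter $\epsilon$ is a kernel of one of two types.

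- A *Gaussian round* is $s\mapsto\mathcal N(A(s),I_d)$, where $\|A(s)-A(s')\|_2\le\epsilon$ for neighbours. The dimension $d$ is arbitrary.
- A *d-stable round* runs finitely many kernels independently on $s$. The $l$th is $\mathrm{DP}(\eta_l)$, and $\sum_l\eta_l^2\le\epsilon^2$.

An *$r$-round prior with budget $\epsilon$* draws $Y_1,\dots,Y_r$ in turn. The output $Y_j$ comes from a round with a fixed parameter $\epsilon_j\ge0$, where $\sum_j\epsilon_j^2\le\epsilon^2$. The map or kernels of that round may depend on $Y_{<j}$. Finally, $H$ is drawn from a data-free kernel applied to $Y_{1:r}$, and $Q^0_s$ is the law of $H$ given $S=s$.

Throughout, $0<\epsilon\le1$ and
$$\nu=n\epsilon^2,\qquad \Lambda_r=(1+\nu)^{1-2^{-r}}.$$
We put $\kappa=1$ if all rounds are Gaussian or if $2^r\ge\log_2(1+\nu)$. Otherwise $\kappa=\lceil\log_2(r+1)\rceil$. Thus $\kappa$ is bounded for fixed $r$, and in general it grows at most like $\log\log\log\nu$.

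## 2 Our Contributions

We show that an $r$-round prior amplifies the confidence term by $\Lambda_r$ and the KL term by $\Lambda_{r-1}$, and that both factors are optimal.

Recall that the max-information $I^\delta_\infty(S;H)$ is the least $k$ such that $\Pr[(S,H)\in E]\le e^k\Pr[(S',H)\in E]+\delta$ for all events $E$, where $S'$ is an independent copy of $S$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $r$-round prior $Q^0$ with budget $\epsilon$ and every $\delta\in(0,1)$.*

*(i) For every kernel $Q$, with probability at least $1-\delta$,*
$$n\,\mathrm{kl}(Q_S[\hat L_S]\,\|\,Q_S[L])\le C\Big(\kappa\nu+\Lambda_{r-1}\mathrm{KL}(Q_S\|Q^0_S)+\Lambda_r\log\tfrac1\delta\Big)+\log(2\sqrt n).$$

*(ii) If $H\sim Q^0_S$, then $I_\infty^\delta(S;H)\le C\big(\kappa\nu+\Lambda_r\log\frac1\delta\big)$.*

Part (ii) is a composition theorem for generalization. Combined with Hoeffding's inequality, it shows that a single draw $H$ has gap $O(\sqrt\kappa\,\epsilon)$ for any bounded loss, except with probability $\exp(-\nu^{2^{-r}})$. So with few rounds, generalization does not pay the factor $\sqrt{\log(1/\delta)}$ that advanced composition charges for privacy.

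### 2.1 A PAC-Bayes bound with a Gaussian prior centred at the trained weights

For one Gaussian round the constants are explicit, and the leading one is optimal for the underlying information inequality.

**Theorem 2.** *Suppose $\|A(s)-A(s')\|_2\le\beta$ for neighbours, and let $Q^0_S=\mathcal N(A(S),\sigma^2I)$. Assume $\epsilon=\beta/\sigma\le1$ and $\nu\ge1$. For every kernel $Q$ and all $\theta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$n\,\mathrm{kl}(Q_S[\hat L_S]\,\|\,Q_S[L])\le(1+\tfrac1\theta)\mathrm{KL}(Q_S\|Q^0_S)+(1+\theta)\Big(\tfrac{\sqrt\nu}2+\nu^{1/4}\big(1+2\sqrt{\log\tfrac1\delta}\big)\Big)^2+\log(2\sqrt n).$$

The squared term is $(\frac14+o(1))\nu$ when $\nu\to\infty$ and $\log(1/\delta)=o(\sqrt\nu)$. The corresponding term of Rivasplata et al. (2018) is of order $\nu\log(1/\delta)$.

### 2.2 A matching lower bound for every number of rounds

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $n,r\ge1$, $\nu\ge1$ and $\delta\le2^{-12}$, and put*
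$$g_r=c\min\Big\{1,\sqrt{(\nu+\Lambda_r\log(1/\delta))/n}\Big\}.$$

*(i) There are a distribution on a finite set, a $\{0,1\}$-valued loss and an $r$-round prior with budget $\epsilon$ such that $H\sim Q^0_S$ satisfies $L(H)-\hat L_S(H)\ge g_r$ with probability at least $2\delta$. The rounds can be taken all Gaussian or all d-stable.*

*(ii) For $r\ge2$ there are a distribution, a loss and a Gaussian $r$-round prior as in (i), and a posterior with $\mathrm{KL}(Q_s\|Q^0_s)\le\log(1/\delta)$ for all $s$, such that $Q_S[L]-Q_S[\hat L_S]\ge g_{r-1}$ with probability at least $1/2$.*

All three coefficients in Theorem 1(i) are therefore optimal up to constants, apart from $\kappa$. In particular, (1) is false for Gaussian priors, even with one round.

Hoeffding's inequality turns part (i) into $I^\delta_\infty(S;H)\ge2ng_r^2-\log(1/\delta)$. This matches Theorem 1(ii), again apart from $\kappa$, whenever $\nu$ exceeds an absolute constant and $\nu+\Lambda_r\log(1/\delta)\le n$.

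All Gaussian $r$-round priors with budget $\epsilon$ satisfy the same $\epsilon$-Gaussian differential privacy guarantee, whatever $r$ is (Dong et al., 2022). By Theorem 3, no argument that uses only this guarantee can prove Theorem 2.

### 2.3 A PAC-Bayes bound with a prior trained by noisy gradient steps

The dependence on $r$ comes from rounds that combine examples nonlinearly. Call a Gaussian round *additive* if $A(s)=\sum_ia_i(z_i)$. A noisy gradient step with clipped per-example gradients is an example.

**Proposition 4.** *If all rounds are additive and Gaussian, then for every $r$ the right side in Theorem 1(i) can be replaced by $2\nu+4\,\mathrm{KL}(Q_S\|Q^0_S)+2\log\frac1\delta+\log(2\sqrt n)$.*

## 3 Our decoupling theorem for stochastic kernels

The upper bounds follow from one inequality, in which both the law of the sample and the output of the prior may be perturbed. The standard facts (A1)–(A5) are listed in Appendix A.

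**Theorem 5 (decoupling).** *Let $Q^0$ be an $r$-round prior with budget $\epsilon$. Let $\mu$ be any distribution on $\mathcal S$ and $Q$ any kernel, and draw $S\sim\mu$ and $H\sim Q_S$. Put*
$$t=\mathrm{KL}(\mu\|P),\qquad K=\int\mathrm{KL}(Q_s\|Q^0_s)\,\mu(ds),\qquad D=t+I(S;H).$$
*Then*
$$D\le C(\kappa\nu+\Lambda_rt+\Lambda_{r-1}K).\tag{2}$$
*For the prior of Theorem 2,*
$$\sqrt D\le\sqrt K+\tfrac12\sqrt\nu+\nu^{1/4}(1+2\sqrt t),\tag{3}$$
*and the constant $\frac12$ cannot be reduced.*

We may assume that $t$ and $K$ are finite. The proof needs two preparations.

**Lifting to the transcript.** Given $S=s$, reweight the nominal law of $(Y_{1:r},H)$ by $(dQ_s/dQ^0_s)(H)$. Together with $S\sim\mu$, this defines the law under which expectations and informations are now computed. Under it, $H\sim Q_S$.

Let $t_j$ be the expected KL divergence of the conditional law of $Y_j$ given $(S,Y_{<j})$ from the nominal $j$th round. Define $t_{r+1}$ in the same way for $H$. The chain rule gives $\sum_{j\le r+1}t_j=K$. The nominal last step is data-free, so (A2) gives $I(S;H|Y_{1:r})\le t_{r+1}$. Hence
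$$D\le t+I(S;Y_{1:r})+t_{r+1}.\tag{4}$$

**Information in a random block.** For $T\subset[n]$, let $P_T$ be the marginal of $P$ on $T$. For a random variable $V$, define
$$\Delta(T|V)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(S_T|V)\,\|\,P_T).$$
Because $P$ is a product measure, for disjoint $T,U$ we have
$$\Delta(T\cup U|V)=\Delta(U|V)+\Delta(T|S_U,V),\qquad \Delta(T|V,W)=\Delta(T|V)+I(S_T;W|V).\tag{5}$$

Let $J_m(V)$ be the average of $\Delta(T|S_{T^c},V)$ over sets $T$ of size $m$. Let $d_{m+1}(V)$ be the average of $\Delta(\{i\}|S_{T^c\setminus i},V)$ over such $T$ and $i\notin T$. By (5), $J_m=d_1+\dots+d_m$ and $d_1\ge\dots\ge d_n\ge0$. This gives Han's (1978) inequalities
$$d_{m+1}(V)\le\frac{J_m(V)}m,\qquad t+I(S;V)=J_n(V)\le\frac nmJ_m(V).\tag{6}$$
Before the first round, $J_m\le t$ for every $m$.

The following lemma, proved in Appendix B, describes the effect of one round.

**Lemma 6 (one round).** *Let $1\le m\le m'\le n$. Put $J=J_m(Y_{<j})$ and $J'=J_{m'}(Y_{1:j})$.*

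*(a) If $m'=m$, then $J'\le J+4m\epsilon_j^2(1+J)+2t_j$.*

*(b) If round $j$ is Gaussian, then*
$$\sqrt{J'}\le\sqrt{\tfrac{m'}mJ+\tfrac14m'\epsilon_j^2}+\tfrac12\epsilon_j\sqrt m\,(1+\sqrt J)+\sqrt{t_j}.$$

*(c) If round $j$ is d-stable, then for every integer $p\ge1$,*
$$J'\le\frac{1}{1-2^{-p}}\Big(\tfrac{m'}mJ+2pm'\epsilon_j^2\Big)+8m\epsilon_j^2(1+J)+4t_j.$$

The exponent in $\Lambda_r$ can be read from this lemma. A round preserves a bound on the information per example, provided the block grows so that $m'\epsilon^2\approx(m\epsilon^2)^2$. After $r$ squarings the block must still fit in the sample. So we start at $m\epsilon^2\approx\nu^{2^{-r}}$, where the perturbation costs $(n/m)t\approx\Lambda_rt$.

**Proof of Theorem 5.** Put $b=(1+\nu)^{2^{-r}}$, so that $\Lambda_r=(1+\nu)/b$ and $\Lambda_{r-1}=(1+\nu)/b^2$. By (4), to prove (2) it suffices to bound $J_n(Y_{1:r})$.

*Case $b\le2$.* Take $m=\min\{n,\lfloor\epsilon^{-2}\rfloor\}$. Then $m\epsilon^2\le1$ and $n/m\le1+2\nu$. Iterating Lemma 6(a) gives
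$$1+J_m(Y_{1:r})\le e^{4m\epsilon^2}(1+t+2K),$$
so $J_m(Y_{1:r})\le e^4(m\epsilon^2+t+2K)$. By (6), $J_n(Y_{1:r})\lesssim\nu+(1+\nu)(t+K)$. Since $b\le2$, this is (2) with $\kappa=1$.

*Case $b>2$.* Here $\nu>1$. Put
$$a=(2^r\nu)^{2^{-r}}\ge b,\qquad x_j=2^{-j}a^{2^j},\qquad m_j=\lfloor x_j/\epsilon^2\rfloor.$$
Then $2<x_0\le\dots\le x_r=\nu$. Also $m_r=n$ and $x_j/2\le m_j\epsilon^2\le x_j$. For $j\ge1$,
$$2^jx_{j-1}^2/x_j=4,\qquad 2^j/x_j\le4/a^2.\tag{7}$$

Write $J^{(j)}=J_{m_j}(Y_{1:j})$ and $\theta_j=2^{-j}+1/r$. For a Gaussian round, square Lemma 6(b) using $(x+y)^2\le(1+2^{-j})x^2+2^{j+1}y^2$. For a d-stable round, use Lemma 6(c) with $p=\kappa$, for which $(1-2^{-p})^{-1}\le1+1/r$. In both cases,
$$J^{(j)}\le(1+\theta_j)\Big(\frac{m_j}{m_{j-1}}J^{(j-1)}+2\kappa m_j\epsilon_j^2\Big)+2^{j+2}\Big(m_{j-1}\epsilon_j^2(1+J^{(j-1)})+t_j\Big).$$
Set $f_j=J^{(j)}/(m_j\epsilon^2)$ and $w_j=\epsilon_j^2/\epsilon^2$. Dividing by $m_j\epsilon^2$ and using (7),
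$$f_j\le(1+\theta_j+32w_j)f_{j-1}+37\kappa w_j+32t_j/a^2.$$
We have $f_0\le2t/a$, $\sum_j\theta_j\le2$ and $\sum_jw_j\le1$. Therefore $f_r\lesssim\kappa+t/b+K/b^2$. Since $J_n(Y_{1:r})=\nu f_r$, (2) follows.

*Inequality (3).* Rescale so that $\sigma=1$ and $H=Y_1$. Apply Lemma 6(b) with $m'=n$ and $m=\lceil n/\sqrt\nu\rceil$, using $J\le t$, $n/m\le\sqrt\nu$ and $m\epsilon^2\le2\sqrt\nu$.

For sharpness, take $\mu=P$ and $Q=Q^0$, with examples uniform on $[N]$ and $A(s)=\frac{\epsilon}{\sqrt2}\sum_ie_{z_i}$. Then
$$I(S;H)=\tfrac12\mathbb E\|A(S)\|^2-\mathrm{KL}(\mathrm{Law}(H)\|\mathcal N(0,I)).$$
As $N\to\infty$, the first term tends to $\nu/4$. The divergence is at most $\log\mathbb Ee^{\langle A(S),A(S')\rangle}$, which tends to $0$. ∎

**Proof of Theorems 1 and 2.** Let $f(s,h)=n\,\mathrm{kl}(\hat L_s(h)\|L(h))$. Then $\int e^{f(s,h)}P(ds)\le2\sqrt n$ for every $h$ (Maurer, 2004). Since $D$ is the divergence of $\mathrm{Law}(S,H)$ from $P\otimes\mathrm{Law}(H)$, (A1) and the convexity of $\mathrm{kl}$ give, for every $\mu$,
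$$\int n\,\mathrm{kl}(Q_s[\hat L_s]\|Q_s[L])\,\mu(ds)\le D+\log(2\sqrt n).\tag{8}$$

Suppose Theorem 1(i) fails on a set $B$ with $P(B)>\delta$. After shrinking $B$ slightly, $\mathrm{KL}(Q_s\|Q_s^0)$ is bounded on it. Take $\mu=P(\cdot|B)$, so that $t<\log(1/\delta)$. Averaging the violated inequality over $\mu$ contradicts (8) and (2). Theorem 2 follows in the same way from (3) and $(x+y)^2\le(1+1/\theta)x^2+(1+\theta)y^2$.

For Theorem 1(ii), let $\pi=\int Q^0_s\,P(ds)$ and $\iota(s,h)=\log(dQ^0_s/d\pi)(h)$. Let $k$ be the claimed bound, and suppose $\{\iota>k\}$ has probability $q>0$ under $P\otimes Q^0$. Apply (2) to the joint law conditioned on this event, for which $t+K=\log(1/q)$. Under that law,
$$k<\mathbb E\iota=D+\mathrm{KL}(\mathrm{Law}(H)\|\pi)-\log\tfrac1q\le D\le C\big(\kappa\nu+\Lambda_r\log\tfrac1q\big).$$
So $q<\delta$, which implies $I^\delta_\infty(S;H)\le k$. ∎

## 4 Additional discussion and related literature

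The additive max-information bound for one d-stable kernel is due to Dwork et al. (2015). For compositions, the usual route is advanced composition (Dwork et al., 2010), followed by a transfer theorem (Bassily et al., 2016; Jung et al., 2020) or by the max-information bound of Rogers et al. (2016). This costs at least $\nu\log(1/\delta)$. Rogers et al. also showed that a short description followed by an approximately private algorithm can leak far more than the two do separately. The factor $\Lambda_r$ quantifies the analogous effect for Gaussian and d-stable rounds.

Mutual information bounds of order $\nu$ follow from Raginsky et al. (2016), Bun and Steinke (2016), and Feldman and Steinke (2018). They correspond to $t=K=0$ in Theorem 5, and Lemma 8 below adapts their tensorization argument.

For Gaussians centred at a stable learner, Rivasplata et al. (2018) use a prior centred at $\mathbb EA(S)$, which corresponds to $m=n$ in our proof. Maurer (2024) obtains additive bounds when $\nu$ is below a constant. Lampert et al. (2026) prove max-information bounds linear in $n$ for the Gaussian mechanism and other private learners. To our knowledge, the rate $\sqrt\nu\log(1/\delta)$, its dependence on the number of rounds, and the matching lower bounds are new.

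Several ingredients are borrowed.

- The drift estimate in Lemma 7 follows Marton (1986).
- Polyanskiy and Wu (2016) use Talagrand's inequality to perturb a Gaussian channel, as in Lemma 9.
- The distribution in Lemma 10 is the Augustin mean (see Nakiboğlu, 2019). Its sequential use resembles correlation rounding (Barak et al., 2011).
- The lower bound combines tree search by Gaussian queries (see Leeman and Manurangsi, 2025) with a distance-to-instability query (Thakurta and Smith, 2013). Its schedule resembles Valiant's (1975) for parallel maximum finding.
- Proposition 4 uses the idea of Negrea et al. (2019) of predicting each gradient from a random subset of the sample.

We do not know whether $\kappa$ can be removed for d-stable rounds. The constants in Theorems 1 and 3 are far from optimized, and amplification by subsampling is not treated.

## A Information-theoretic notation

All spaces are standard Borel, and all maps and densities are jointly measurable. The Rényi divergence $\mathsf D_2(\rho\|\pi)=\log\int(d\rho/d\pi)^2d\pi$ is additive over products. We use five standard facts.

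**(A1)** The Donsker–Varadhan inequality is $\rho[f]\le\mathrm{KL}(\rho\|\pi)+\log\pi[e^f]$. It implies
$$\mathrm{KL}(\rho\|\pi)\le2\,\mathrm{KL}(\rho\|\rho')+\mathsf D_2(\rho'\|\pi).$$

**(A2)** For any distribution $\pi_V$ determined by $V$, we have $I(X;Y|V)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y|X,V)\|\pi_V)$.

**(A3)** Any $Y\sim\rho$ can be coupled with $W\sim\mathcal N(a,I)$ so that $\mathbb E\|Y-W\|^2\le2\,\mathrm{KL}(\rho\|\mathcal N(a,I))$ (Talagrand, 1996).

**(A4)** If $X$ is a bounded random vector and $W=X+\mathcal N(0,I)$, then $\mathbb E\|X-\mathbb E[X|W]\|^2\le2I(X;W)$. Indeed, $2I(X;W)$ is the integral of the minimum mean-square error over signal-to-noise ratios in $[0,1]$, and that error is nonincreasing (Guo et al., 2005).

**(A5)** Let $X$ be a function of $m$ independent variables with differences bounded by $\eta$, and put $v=m\eta^2$. Then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/8}$ for all real $\lambda$ (McDiarmid, 1989). Integrating over a Gaussian $\lambda$ gives $\mathbb Ee^{(X-\mathbb EX)^2/v}\le\sqrt2$.

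## B Proof of the one-round lemma

Write $V=Y_{<j}$ and $Y=Y_j$. Let $R$ be the conditional law of $Y$ given $(S,V)$, and let $M$ be the nominal round. Thus $\mathbb E\,\mathrm{KL}(R\|M)=t_j$.

Take nested sets $T\subset T'$ of sizes $m$ and $m'$. Put $U=T'\setminus T$ and $F=(S_{T'^c},V)$. Every quantity below is computed for fixed $(T,T')$ and then averaged over all such pairs. By (5),
$$J'=J_{m'}(V)+I(S;Y|F).\tag{9}$$

We *smooth* the round by averaging out the block $T$. For a Gaussian round, let $\bar M=\mathcal N(\bar A,I)$ with $\bar A=\int A\,dP_T$. For a d-stable round with factors $M^l$, let $\bar M$ be the product of the kernels $\bar M^l=\int M^l\,dP_T$. In both cases $\bar M$ depends only on $(S_{T^c},V)$, and it is a round with the same parameters as $M$. Put $\bar t=\mathbb E\,\mathrm{KL}(R\|\bar M)$.

### B.1 The cost and the benefit of smoothing

**Lemma 7.** *For either type of round, $\bar t\le2t_j+4m\epsilon_j^2(1+J)$. For a Gaussian round,*
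$$\sqrt{\bar t}\le\sqrt{t_j}+\tfrac12\epsilon_j\sqrt m\,(1+\sqrt J).$$

**Proof.** *Gaussian round.* The second claim implies the first, so we prove the second. Condition on $(S_{T^c},V)$ and reveal the coordinates in $T$ one at a time. Write $A-\bar A=\sum_{i\in T}\xi_i$, where the $\xi_i$ are the Doob increments under $P_T$. As a function of the newly revealed coordinate, $\xi_i$ has mean zero under $P_{\{i\}}$, and its range has diameter at most $\epsilon_j$.

Let $k_i$ be the KL divergence of the actual conditional law of that coordinate from $P_{\{i\}}$. Then $\mathbb E\sum_ik_i=J$. By Pinsker's inequality, the actual conditional mean $b_i$ of $\xi_i$ satisfies $\|b_i\|\le\epsilon_j\sqrt{k_i/2}$. The differences $\xi_i-b_i$ are orthogonal, with second moments at most $\epsilon_j^2/2$. Hence
$$\big(\mathbb E\|A-\bar A\|^2\big)^{1/2}\le\epsilon_j\sqrt{m/2}\,(1+\sqrt J).$$

By (A3), the mean of $R$ is within $\sqrt{2\,\mathrm{KL}(R\|M)}$ of $A$. Expanding the Gaussian log-densities therefore gives
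$$\mathrm{KL}(R\|\bar M)\le\big(\sqrt{\mathrm{KL}(R\|M)}+\|A-\bar A\|/\sqrt2\big)^2.$$
Minkowski's inequality finishes this case.

*d-stable round.* By (A1) and additivity, it suffices to show $\mathbb E\,G\le4v(1+J)$ for each factor, where $G=\mathsf D_2(M^l\|\bar M^l)$ and $v=m\eta_l^2>0$.

Fix $(S_{T^c},V)$ and let $X(s_T,y)=\log(dM^l/d\bar M^l)(y)$. For each $y$, this function has differences bounded by $\eta_l$, and $P_T[e^X]=1$. By Jensen's inequality and (A5), $\bar X=P_T[X]$ lies in $[-v/8,0]$.

Suppose $v\ge1/4$. Then $P_T[e^G]=\bar M^l[P_T[e^{2X}]]\le e^{v/2}$. So (A1) gives $\mathbb EG\le J+v/2\le4v(1+J)$.

Suppose $v<1/4$. We use the inequality $1+(e^x-1)^2\le e^{2x^2}$. For $x\le1$ it follows from $|e^x-1|\le|x|+x^2$, and for $x\ge1$ the left side is at most $e^{2x}$. It gives
$$e^G=\bar M^l[1+(e^X-1)^2]\le\bar M^l[e^{2X^2}].$$
By Jensen's inequality, $X^2\le2(X-\bar X)^2+2\bar X^2$ and (A5),
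$$P_T[e^{G/(4v)}]\le\bar M^l\big[P_T[e^{X^2/(2v)}]\big]\le\sqrt2\,e^{v/64}\le e.$$
Now (A1) gives $\mathbb EG\le4v(J+1)$. ∎

If $m'=m$, then $\bar M$ is determined by $F$, so $I(S;Y|F)\le\bar t$ by (A2). With (9), this proves **Lemma 6(a)**.

**Lemma 8.** *Let $W$ be drawn from a kernel that depends only on $(S_{T^c},V)$. Suppose $I(Z_i;W|S_{T^c\setminus i},V)\le\rho$ for every $i\in U$. Then*
$$J_{m'}(V)+I(S;W|F)\le\tfrac{m'}mJ+m'\rho.$$

**Proof.** We have $I(S;W|F)=I(S_U;W|F)$. So by (5) the left side equals $J+\Delta(U|F,W)$. By (5) again,
$$\Delta(U|F,W)\le\sum_{i\in U}\Delta(\{i\}|S_{T^c\setminus i},V,W)\le\sum_{i\in U}\big(\Delta(\{i\}|S_{T^c\setminus i},V)+\rho\big).$$
The last sum averages to $(m'-m)(d_{m+1}(V)+\rho)$, and $d_{m+1}(V)\le J/m$ by (6). ∎

It remains to compare the perturbed output $Y$ with a variable $W$ of this kind.

### B.2 Gaussian rounds

**Lemma 9.** *Let $a(X)$ be a bounded random vector and $W=a(X)+\mathcal N(0,I)$. Let $Y$ be any random vector, and put $k=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y|X)\|\mathcal N(a(X),I))$. Then*
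$$\sqrt{I(X;Y)}\le\sqrt{I(X;W)}+\sqrt k.$$

**Proof.** The log-density of $\mathcal N(a(x),I)$ with respect to $\mathrm{Law}(W)$ is
$$\iota(x,y)=\langle y,a(x)\rangle-\tfrac12\|a(x)\|^2-\log\mathbb E\,e^{\langle y,a(X)\rangle-\|a(X)\|^2/2}.$$
It is concave in $y$, with gradient $a(x)-\mathbb E[a(X)|W=y]$. For each value of $X$, couple $Y$ and $W$ as in (A3). Concavity, the Cauchy–Schwarz inequality and (A4) give
$$\mathbb E\,\iota(X,Y)\le\mathbb E\,\iota(X,W)+\mathbb E\langle\nabla_y\iota(X,W),Y-W\rangle\le I(X;W)+2\sqrt{I(X;W)\,k}.$$
Finally, $I(X;Y)\le k+\mathbb E\,\iota(X,Y)$ by (A2). ∎

Take $W=\bar A+\mathcal N(0,I)$. A random vector whose range has diameter $\epsilon_j$ has total variance at most $\epsilon_j^2/2$. So, by (A2), Lemma 8 applies with $\rho=\epsilon_j^2/4$.

Apply Lemma 9 conditionally on $F$ and average, using Minkowski's inequality. This gives $\sqrt{I(S;Y|F)}\le\sqrt{I(S;W|F)}+\sqrt{\bar t}$. Hence, by (9),
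$$\sqrt{J'}\le\sqrt{J_{m'}(V)+I(S;W|F)}+\sqrt{\bar t}.$$
Lemmas 7 and 8 now give **Lemma 6(b)**.

### B.3 d-stable rounds

**Lemma 10.** *Let $N$ be a $\mathrm{DP}(\eta)$ kernel and $\mu'$ any law of the sample. There are a distribution $\pi$ and a kernel $\tilde N$ such that, for $S\sim\mu'$ and $W\sim\tilde N_S$,*
$$\mathbb E\,\mathsf D_2(N_S\|\pi)\le I(S;W).$$
*Moreover, $\mathrm{KL}(\tilde N_s\|\tilde N_{s'})\le2\eta^2$ for neighbours, and $\tilde N_s$ depends on $s$ only through $N_s$.*

**Proof.** Take densities $q_s$ with respect to some $N_{s_0}$. They lie in $[e^{-n\eta},e^{n\eta}]$. For a bounded measurable function $u$, define
$$(\Gamma u)(y)=\frac12\log\int\frac{q_s(y)^2}{N_{s_0}[q_s^2e^{-u}]}\,\mu'(ds).$$
The map $\Gamma$ is monotone, and $\Gamma(u+c)=\Gamma u+c/2$ for constants $c$. It is therefore a contraction in the supremum norm. Let $u$ be its fixed point. As a limit of iterates, $u$ is measurable in any parameters.

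Put $\pi=e^u$, $c_s=N_{s_0}[q_s^2/\pi]$ and $\tilde q_s=q_s^2/(c_s\pi)$. Each $\tilde q_s$ is a probability density, and these densities define $\tilde N$. The fixed-point equation reads $\pi=\int\tilde q_s\,\mu'(ds)$. So $\pi$ is the density of $W$, and $\log c_s=\mathsf D_2(N_s\|\pi)$. Integrating the identity
$$\log(\tilde q_s/\pi)=2\log(\tilde q_s/q_s)+\log c_s$$
against $\tilde N_s$ gives $\mathrm{KL}(\tilde N_s\|\pi)\ge\mathsf D_2(N_s\|\pi)$. Averaging over $s$ proves the first claim.

For neighbours, $\log(\tilde q_s/\tilde q_{s'})$ ranges over an interval of length at most $4\eta$. Hoeffding's lemma bounds its mean under $\tilde N_s$ by $(4\eta)^2/8$. ∎

Make $p$ sweeps through the factors $\bar M^l$. At each step, apply Lemma 10 to the current factor, with $\mu'$ the law of $S$ given $F$ and all earlier auxiliary draws. Record the distribution $\pi$, and draw a new auxiliary variable from $\tilde N_S$. Make all these draws independently of $Y$ given $(S,V)$.

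Let $W^a$ collect the draws of the first $a$ sweeps. Put $I_a=I(S;W^a|F)$, with $I_0=0$. Let $\pi^a$ be the product of the distributions recorded during sweep $a$. It is determined by $(F,W^a)$. Lemma 10 and the chain rule give
$$\mathbb E\,\mathsf D_2(\bar M\|\pi^a)\le I_a-I_{a-1}.$$
Hence, by (A2) and (A1), for every $1\le a\le p$,
$$I(S;Y|F)\le I_a+\mathbb E\,\mathrm{KL}(R\|\pi^a)\le2I_a-I_{a-1}+2\bar t.$$
Put $x=\min_a(2I_a-I_{a-1})$. Then $I_a\ge(x+I_{a-1})/2$ for every $a$, so $I_p\ge(1-2^{-p})x$. Therefore
$$I(S;Y|F)\le\frac{I_p}{1-2^{-p}}+2\bar t.$$

Changing a coordinate in $U$ leaves $F$ unchanged. By the chain rule, it changes the law of $W^p$ by at most $2p\epsilon_j^2$ in KL divergence. So, by (A2), Lemma 8 applies to $W^p$ with $\rho=2p\epsilon_j^2$. Combining this with (9) and Lemma 7 proves **Lemma 6(c)**. ∎

## C Proof of the lower bound

We give two Gaussian examples, one for each term in $g_r$, and use whichever has the larger gap. In both, the budget is at most $\epsilon/2$, even when sensitivity is measured in the $\ell_1$ norm. In both, the gap occurs with probability strictly above $2\delta$.

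### C.1 The term $\nu$

Let the examples be uniform on $[N]$. Take $H\sim\mathcal N(\frac\epsilon4\sum_ie_{Z_i},I)$ and $\ell(h,z)=\mathbf 1\{h_z\le0\}$.

As $N\to\infty$, the gap converges in law to $\frac12-\frac1n\mathrm{Bin}(n,\Phi(-\epsilon/4))$, where $\Phi$ is the standard normal distribution function. This limit has mean at least $\epsilon/12$. By Hoeffding's inequality it exceeds $\epsilon/24$ with probability at least $1-e^{-\nu/288}>2\delta$. Fix a large enough $N$.

Since $\epsilon\ge n^{-1/2}$, this example alone suffices when $n<10^5$. From now on, $n\ge10^5$.

### C.2 The term $\Lambda_r\log(1/\delta)$

Let $X\sim\mathrm{Bin}(n,\frac12)$. For $u\ge0$, let $\psi(u)$ be the largest integer $x$ with $\Pr[X\ge x]\ge2^{-u}$.

**Lemma 11.** *Let $1\le u\le k\le n/10^4$ and $w=\sqrt{n/k}$. Then $\psi(k)-\psi(k-u)\ge uw/60$.*

**Proof.** Write $p(x)=\Pr[X=x]$ and $G(x)=-\log_2\Pr[X\ge x]$. Suppose $x\ge0$ and $G(x)\le k$. Hoeffding's inequality gives $x\le n/2+0.6\sqrt{kn}$.

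Put $l=\lfloor w/8\rfloor$. For $x\le y<x+l$ we have $2y+1-n\le2\sqrt{kn}$, and so
$$\frac{p(y+1)}{p(y)}=\frac{n-y}{y+1}\ge1-\frac4w.$$
Thus each of $p(x+1),\dots,p(x+l)$ is at least $p(x)/2$. Since $w\ge100$,
$$G(x+1)-G(x)\le\log_2(1+2/l)\le30/w.$$
Starting from $\psi(k-u)$, we can therefore take $\lfloor uw/30\rfloor\ge uw/60$ unit steps while keeping $G\le k$. ∎

**Parameters.** Put
$$\tau=\min\big\{\lfloor\log_2\tfrac1\delta\rfloor-2,\ \lfloor n/10^4\rfloor\big\}\ge10,\qquad a=\lceil\nu^{2^{-r}}\rceil,$$
$$k=\max\big\{\tau,\ \lfloor\min\{n/10^4,\ 10^{-7}\tau\nu/a\}\rfloor\big\}.$$
Since $\nu/a\ge\Lambda_r/4$, we have $k\gtrsim\min\{n,\Lambda_r\log(1/\delta)\}$.

Let $w=\sqrt{n/k}$ and $u_j=\min\{k,\ \tau2^ja^{2^j-1}\}$. Let $r'$ be the first $j\ge0$ with $u_j=k$. Then $r'\le r$, because $a^{2^r}\ge\nu$.

**The learning problem.** Build a tree of depth $r'$ in which each node at depth $j-1$ has $2^{u_j-u_{j-1}}$ children. A node at depth $j$ then has $2^{k-u_j}$ leaves below it.

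The hypotheses are the $2^{k-\tau}$ leaves. An example $z$ assigns an independent fair bit $z_h$ to each leaf, and $\ell(h,z)=1-z_h$. The scores $X_h=\sum_i(Z_i)_h$ are independent copies of $X$, and
$$L(h)-\hat L_S(h)=X_h/n-1/2.$$

**The prior.** Start at the root. In round $j$, let $X^*_v$ be the best score below each child $v$ of the current node. Use the Gaussian round with coordinates
$$A_v(s)=\frac{\epsilon_j}2\Big(X^*_v-\max_{v'\ne v}X^*_{v'}\Big)_+,$$
and move to the child with the largest noisy coordinate. Output the final leaf.

At most one coordinate of $A$ is nonzero, and changing an example moves each score by at most $1$. If the leading child stays the same, its lead changes by at most $2$. If it changes, the old and new leads sum to at most $2$. So $A$ has $\ell_1$ sensitivity at most $\epsilon_j$.

Set $\gamma_j=u_{j-1}w/120$ and $\epsilon_j^2=32u_j/\gamma_j^2$ for $1\le j\le r'$. If $r'=0$, no budget is used. Otherwise $k\le10^{-7}\tau\nu/a$ and $u_j/u_{j-1}^2\le4a/(\tau2^j)$. Hence
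$$n\sum_j\epsilon_j^2\le32\cdot120^2\cdot4ka/\tau\le\nu/4.$$

**The overfitting event.** For a leaf $h$, let $E_h$ be the event that both of the following hold.

1. $X_h\ge\psi(k)$.
2. For each $0\le j<r'$, every other leaf below the depth-$j$ ancestor of $h$ has score at most $\psi(k-u_j/2)$.

Condition 1 has probability at least $2^{-k}$. Condition 2 is independent of it, and fails with probability at most
$$\sum_{j<r'}2^{k-u_j}\,2^{-k+u_j/2}\le\sum_{j\ge0}2^{-5\cdot2^j}\le\tfrac1{16}.$$
On $E_h$ the leaf $h$ is the unique best one, so these events are disjoint. Their union has probability at least $\frac{15}{16}2^{-\tau}$.

Suppose $E_h$ holds and round $j$ starts at an ancestor of $h$. By Lemma 11, the child containing $h$ leads by at least $\gamma_j$. Its coordinate therefore has mean at least $\epsilon_j\gamma_j/2$, and all others have mean zero. The round picks a wrong child with probability at most
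$$2^{u_j}\exp(-\epsilon_j^2\gamma_j^2/16)=2^{u_j}e^{-2u_j}\le2^{-u_j}.$$
These probabilities sum to at most $1/16$.

So, with probability at least $(15/16)^22^{-\tau}>2\delta$, the output has score at least $\psi(k)$. Since $\psi(1)\ge n/2$, Lemma 11 with $u=k-1$ shows that its gap is at least $\frac1{120}\sqrt{k/n}$. This proves Theorem 3(i) for Gaussian rounds.

The construction shows why rounds matter. Each round discards competitors, which widens the winner's lead. A wider lead lets the next round extract quadratically more bits.

### C.3 d-stable rounds and the KL coefficient

Consider any Gaussian round above, in $\mathbb R^d$ and with $\ell_1$ sensitivity $\epsilon_j$. Let $v_1,\dots,v_N$ list every vector of $\{\pm1\}^d$ equally often. Release independent signs $B_l$ with
$$\Pr[B_l=b]\propto\exp\big(b\langle v_l,A(s)\rangle/\sqrt N\big).$$
Each sign is $\mathrm{DP}(2\epsilon_j/\sqrt N)$, so this is a d-stable round with parameter $2\epsilon_j$.

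By the central limit theorem, $N^{-1/2}\sum_lB_lv_l$ converges in law to $\mathcal N(A(s),I)$. Our examples use only the signs or the largest coordinate of this vector, and their sample spaces are finite. The probabilities of the overfitting events therefore converge, and they exceed $2\delta$ for large $N$. This completes part (i).

For part (ii), take the Gaussian $(r-1)$-round example from part (i). Let each new example consist of $N$ independent copies of an old one. Use a first Gaussian round with $A=0$ to choose one copy uniformly, and run the old prior and loss on that copy.

The $Q^0_S$-probability of a gap of at least $g_{r-1}$ is an average of $N$ independent variables in $[0,1]$, each with mean at least $2\delta$. For large $N$ it is at least $\delta$ with probability at least $1/2$. In that case let $Q_S$ be $Q^0_S$ conditioned on such a gap, and otherwise let $Q_S=Q^0_S$. Then $\mathrm{KL}(Q_S\|Q^0_S)\le\log(1/\delta)$ always. ∎

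## D Proof of the bound for additive rounds

Use the lifted law of Section 3. After subtracting a constant from each summand, write the $j$th map as
$$A_j=c_j+\sum_ia_{ji}(Z_i),\qquad\|a_{ji}\|\le\epsilon_j,$$
where $c_j$ and the functions $a_{ji}$ are determined by $Y_{<j}$.

Put each index in $T$ independently with probability $1/2$, independently of everything else. Let $\hat A_j=c_j+2\sum_{i\notin T}a_{ji}(Z_i)$. Then $A_j-\hat A_j$ is a sum with independent uniform signs, so $\mathbb E\|A_j-\hat A_j\|^2\le n\epsilon_j^2$.

The vector $\hat A_j$ is determined by $(S_{T^c},Y_{<j})$, and $\mathsf D_2(\mathcal N(a,I)\|\mathcal N(a',I))=\|a-a'\|^2$. So (A2) and (A1) give, on average over $T$,
$$I(S_T;Y_j|S_{T^c},Y_{<j})\le2t_j+n\epsilon_j^2.$$
By (6) and then (5),
$$\tfrac12J_n(Y_{1:r})\le\mathbb E_T\,\Delta(T|S_{T^c},Y_{1:r})\le t+2\sum_{j\le r}t_j+\nu.$$
With (4), this yields $D\le2\nu+2t+4K$. The conditioning argument following (8) now proves Proposition 4. ∎
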